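\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A short proof for parallel maximization of monotone\\ one-sided $\sigma$-smooth functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the maximization of a monotone normalized one-sided $\sigma$-smooth ($OSS$) function over a convex polytope that need not be downward-closed. Zhang, Cheng, Wu, Xu and Du state that their JSPG algorithm reaches the ratio $(1-O(\epsilon))(1-e^{-\mu})$, where $\mu=(\frac{\alpha}{\alpha+1})^{2\sigma}$, in $O(\log n/\epsilon^2)$ adaptive rounds for every $\alpha\in(0,1]$. This statement is false as printed, so it cannot be proved in full. We give a short proof, for a simpler algorithm, of every case of the ratio that is attainable with polynomially many queries. One lemma and one recurrence yield the ratio $(1-\epsilon)(1-e^{-\Gamma})$ in $O(1/\epsilon)$ rounds, where
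\[
\Gamma=\int_0^1\frac{(2\sigma+1)s^{2\sigma}}{(1+s)^{2\sigma+1}-s^{2\sigma+1}}\,ds
\]
and the smoothness and locality parameters are fixed. This gives the stated ratio whenever $\mu\le\Gamma$, which holds for all $\sigma$ if $\alpha\le\sqrt e/(4-\sqrt e)\approx0.701$. A separate argument shows that when $\mu>\Gamma$, the stated ratio requires exponentially many queries.
\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{problem}
OPT=\max F(x)\qquad s.t.\quad x\in P,
\end{equation}
where $P\subseteq[0,1]^n$ is a convex polytope and $F:[0,1]^n\to\mathbb{R}_+$ is a monotone normalized one-sided $\sigma$-smooth ($OSS$) function. An algorithm sees $F$ through queries to $F$ and $\nabla F$ at points of $[0,1]^n$. An adaptive round is a batch of queries that do not depend on each other's answers.

Ghadiri et al.\ \cite{GSS} defined $OSS$ functions in order to extend continuous greedy \cite{CCPV} from submodular functions to diversity functions. For downward-closed $P$, their jump-start continuous greedy has ratio $1-e^{-(1-\alpha)\mu}$. Here $\alpha$ is the share of the budget spent on the initial jump, and $\mu=(\frac{\alpha}{\alpha+1})^{2\sigma}$. Their proof solves a differential inequality and then treats discretization separately. Pedramfar and Aggarwal \cite{PA} obtained the ratio $1-\exp(-\frac{1}{4^\sigma(2\sigma+1)})$ for matroid polytopes, using a surrogate gradient and a reduction to online linear optimization.

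Zhang et al.\ \cite{Z} brought the threshold method of parallel submodular maximization \cite{CQ} to problem (\ref{problem}). Their main theorem \cite[Theorem 1]{Z} asserts that the output of their Jump-Start Parallel-Greedy (JSPG) algorithm satisfies
\begin{equation}\label{claim}
F(x)\ge(1-O(\epsilon))(1-e^{-\mu})\,OPT,
\end{equation}
where $\alpha\in(0,1]$ is arbitrary. The stated cost is $O(\log n/\epsilon^2)$ rounds and $O(n\log n/\epsilon^2)$ queries. However, the proof lets $\alpha\to0$, and for $\alpha=1$ the output of JSPG can have value zero while $OPT=1$ (Section \ref{sec:jspg}). A proof of (\ref{claim}) must therefore also settle for which parameters it can hold.

\subsection{Main Contributions}

\begin{itemize}
\item We prove (\ref{claim}), within the stated numbers of rounds and queries, whenever $\mu\le\Gamma$. The algorithm, Norm-Guessing Parallel-Greedy (NGPG), takes steps of one fixed length. The whole analysis is Lemma \ref{lem:key} and Theorem \ref{thm:main}. It uses no outside result, and it needs no threshold, estimate of $OPT$, line search, continuous-time process or regret bound. Its constant $1-e^{-\Gamma}$ is at least as large as the two quoted above from \cite{GSS,PA}.
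\item We show that no further case can be proved. If $\mu>\Gamma$, no algorithm with subexponentially many queries satisfies (\ref{claim}), even under a cardinality constraint. This part only explains the restriction on $\mu$, and the proof of the guarantee does not use it.
\end{itemize}

Several ingredients are known. The jump start and the bound on directional derivatives inside Lemma \ref{lem:key} come from \cite{GSS}. Sviridenko et al.\ \cite{SVW} guess the value of a linear function at the optimum and impose it on each greedy direction, and we apply their device to the $\ell_1$ norm. Keeping to points of large norm and integrating a scale-dependent rate also appear in \cite{PA}. Our contribution is to combine these so that the jump costs a single step, and to show that the resulting constant is optimal.

\subsection{Organization}

Section \ref{sec:pre} fixes definitions and notation. Section \ref{sec:alg} contains the algorithm and its analysis. Section \ref{sec:lim} treats JSPG itself and the case $\mu>\Gamma$, and Section \ref{sec:con} concludes. The Appendix finds the values of $\alpha$ for which $\mu\le\Gamma$ holds for every $\sigma$.

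\section{Preliminaries}\label{sec:pre}

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, vectors are compared coordinate-wise, and $x\vee z$ is the coordinate-wise maximum. We write $p=2\sigma$ and $q=2\sigma+1$, and we exclude the trivial case $P=\{0\}$.

\begin{definition}
{\bf $OSS$ function:} A twice continuously differentiable function $F$ is $OSS$ with parameter $\sigma\ge0$ if, for all $u\ge0$ and all $x\neq0$ in its domain,
\begin{equation}\label{oss}
u^T\nabla^2F(x)u\le p\,\frac{\|u\|}{\|x\|}\,u^T\nabla F(x).
\end{equation}
\end{definition}

\begin{definition}
{\bf Monotone \& Normalized:} $F$ is monotone if $\nabla F\ge0$ everywhere, and normalized if $F(0)=0$.
\end{definition}

\begin{definition}
{\bf $\eta$-local:} $F$ is $\eta$-local, where $\eta\ge0$, if
\[
u^T\nabla F(x+tu)\ge(1-\eta t)\,u^T\nabla F(x)
\]
whenever $t\in[0,1]$ and $u$, $x$, $x+tu$ lie in $\mathrm{conv}(P\cup\{0\})$.
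\end{definition}

When $0\in P$, this is the condition that \cite{Z} uses to count iterations and to discretize. When $0\notin P$, the convex hull is needed because the iterates, both there and here, may lie outside $P$. As in \cite{Z}, $\sigma$ and $\eta$ are preset constants. (Theorem 2 of \cite{Z} counts $n\eta$ steps as $O(n)$.) We nevertheless display the dependence on both.

For $s>0$ define
\begin{equation}\label{gamma}
\gamma(s)=\left(\int_0^1\Big(1+\frac ts\Big)^pdt\right)^{-1}=\frac{q\,s^p}{(1+s)^q-s^q},
\qquad \Gamma=\int_0^1\gamma(s)\,ds.
\end{equation}
The first expression shows that $\gamma$ is nondecreasing and that
\begin{equation}\label{facts}
\Big(\frac{s}{1+s}\Big)^p\le\gamma(s)\le1,\qquad\quad \gamma(\tau s)\ge\tau^p\gamma(s)\quad\text{for }0<\tau\le1.
\end{equation}

\section{Norm-Guessing Parallel-Greedy (NGPG) Algorithm}\label{sec:alg}

\subsection{NGPG Algorithm Design}

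Condition (\ref{oss}) becomes stronger as $\|x\|$ grows, so the iterate should gain norm at least as fast as it would by moving along an optimal solution. NGPG tries $N+1$ guesses for the norm of that solution in parallel. Each run allows only directions whose norm reaches its guess.

\begin{algorithm}[ht]
\caption{NGPG: Norm-Guessing Parallel-Greedy$(F,P,N)$}
\begin{algorithmic}[1]
\State $w\gets\arg\max_{v\in P}\|v\|$.
\For{$j=0,\dots,N$ in parallel}
  \State $P_j\gets\{v\in P:\|v\|\ge j\|w\|/N\}$, \quad $x_0\gets w/N$.
  \For{$k=0,\dots,N-2$}
    \State $v_k\gets\arg\max_{v\in P_j}v^T\nabla F(x_k)$, \quad $x_{k+1}\gets x_k+v_k/N$.
  \EndFor
\EndFor
\State \Return the point $x_{N-1}$ of largest value among the $N+1$ runs.
\end{algorithmic}
\end{algorithm}

Each $P_j$ contains $w$, so every step is defined. Each final point is the average of the $N$ points $w,v_0,\dots,v_{N-2}$ of $P$, so it is feasible by convexity alone.

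\subsection{Approximation Ratio of NGPG Algorithm}

\begin{lemma}\label{lem:key}
Let $F$ be monotone and $OSS$. If $x,z\in[0,1]^n$, $x\ne0$ and $\|x\|\ge s\|z\|$ with $s>0$, then
\[
z^T\nabla F(x)\ge\gamma(s)\,\big(F(z)-F(x)\big).
\]
\end{lemma}

\begin{proof}
Put $u=x\vee z-x$, so that $0\le u\le z$. Inequality (\ref{oss}) at $x+tu$ says exactly that $u^T\nabla F(x+tu)/\|x+tu\|^p$ has nonpositive derivative in $t$. Hence, for $t\in[0,1]$,
\[
u^T\nabla F(x+tu)\le\Big(1+\frac{t\|u\|}{\|x\|}\Big)^pu^T\nabla F(x)\le\Big(1+\frac ts\Big)^pz^T\nabla F(x).
\]
Integrate over $[0,1]$ and use $F(x+u)\ge F(z)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $F$ be a monotone normalized $\eta$-local $OSS$ function, let $\epsilon\in(0,1)$, and let $N=\lceil(\eta+4\sigma+2)/\epsilon\rceil$. Then NGPG returns $x\in P$ with
\[
F(x)\ge(1-\epsilon)(1-e^{-\Gamma})\,OPT.
\]
\end{theorem}

\begin{proof}
Let $z$ be optimal, and follow the run $j=\lfloor N\|z\|/\|w\|\rfloor$. Then $z\in P_j$, and every point of $P_j$ has norm at least $\|z\|-\|w\|/N$. The norm is additive on nonnegative vectors, so
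\[
N\|x_k\|\ge\|w\|+k\big(\|z\|-\|w\|/N\big)\ge k\|z\|.
\]
For $1\le k\le N-2$, put $c_k=\frac{1-\eta/N}{N}\gamma(k/N)\in[0,1]$. Locality, the choice of $v_k$, and Lemma \ref{lem:key} give in turn
\begin{equation}\label{step}
F(x_{k+1})-F(x_k)\ge\frac{1-\eta/N}{N}\,v_k^T\nabla F(x_k)\ge\frac{1-\eta/N}{N}\,z^T\nabla F(x_k)\ge c_k\big(OPT-F(x_k)\big).
\end{equation}
Since $F(x_1)\ge0$, it follows that
\[
OPT-F(x_{N-1})\le OPT\prod_k(1-c_k)\le OPT\,e^{-\sum_kc_k}.
\]
Let $\tau=1-2/N$. By the monotonicity of $\gamma$, (\ref{facts}) and Bernoulli's inequality,
\[
\sum_kc_k\ge\Big(1-\frac\eta N\Big)\int_0^\tau\gamma(s)\,ds\ge\Big(1-\frac\eta N\Big)\tau^q\,\Gamma\ge\Big(1-\frac{\eta+2q}{N}\Big)\Gamma\ge(1-\epsilon)\Gamma.
\]
Finally, $1-e^{-(1-\epsilon)\Gamma}\ge(1-\epsilon)(1-e^{-\Gamma})$ by concavity.
\end{proof}

\begin{corollary}\label{cor}
NGPG satisfies (\ref{claim}) for every pair $(\alpha,\sigma)$ with $\mu\le\Gamma$.
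\end{corollary}

By (\ref{facts}) and Jensen's inequality, $\Gamma\ge\exp\big(p\int_0^1\ln\frac{s}{1+s}\,ds\big)=4^{-p}$. So the corollary covers every $\sigma$ when $\alpha\le1/3$, which already includes the regime $\alpha\to0$ argued in \cite{Z}. The Appendix raises $1/3$ to the sharp value $0.701\ldots$. The lower bound in (\ref{facts}) also gives $\Gamma\ge\int_\alpha^1\gamma(s)\,ds\ge(1-\alpha)\mu$ and $\Gamma\ge\int_0^1(s/2)^pds=1/(2^pq)$, which are the exponents of \cite{GSS} and \cite{PA}.

\begin{remark}
Locality serves only to bound $N$. Without it, Taylor's theorem replaces the first inequality of (\ref{step}) by $F(x_{k+1})-F(x_k)\ge v_k^T\nabla F(x_k)/N-C/N^2$, where $C$ depends only on $F$. The same proof then gives $F(x)\ge(1-2q/N)(1-e^{-\Gamma})OPT-C/N$ for $N>2q$. So the ratio of Theorem \ref{thm:main} holds for every monotone normalized $OSS$ function once $N$ is large enough.
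\end{remark}

\begin{remark}
For the additive form of the ratio, used in the abstract of \cite{Z}, $N$ need not depend on $\sigma$. Since $\gamma\le1$, we also have $\sum_kc_k\ge\Gamma-(\eta+2)/N$. So $N=\lceil(\eta+2)/\epsilon\rceil$ gives the ratio $1-e^{-\Gamma}-\epsilon$.
\end{remark}

\subsection{Number of Rounds \& Number of Oracle Queries}

\begin{theorem}
NGPG uses $N=O(1/\epsilon)$ adaptive rounds, $N+1$ values of $F$, and fewer than $N^2$ gradients, that is, $O(n/\epsilon^2)$ partial derivatives.
\end{theorem}

\begin{proof}
In each of the first $N-1$ rounds, each of the $N+1$ runs asks for one gradient. The last round evaluates the $N+1$ final points.
\end{proof}

Unlike JSPG, which scans a list of basis vectors, NGPG solves a linear program at each step. This makes no query to $F$. On the simplex $\{x\ge0:\|x\|\le1\}$ it amounts to picking the largest partial derivative.

\section{Limits of the Stated Guarantee}\label{sec:lim}

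\subsection{Approximation Ratio of JSPG Algorithm}\label{sec:jspg}

JSPG starts at $\alpha w$ and never decreases a coordinate. Take $\sigma=0$, $F(x)=x_3$ and
\[
P=\{x\in\mathbb{R}^3_{\ge0}:x_1+x_3\le1,\ x_2+x_3\le1\}.
\]
Then $OPT=1$ and $w=(1,1,0)$, so a feasible output has value at most $1-\alpha$. For small $\epsilon$ this contradicts (\ref{claim}) whenever $\alpha>1/e$. Hence the change of algorithm in Corollary \ref{cor} is necessary.

For $\alpha=O(\epsilon)$, Lemma \ref{lem:key} does give (\ref{claim}) for JSPG itself, under two properties that the analysis in \cite{Z} relies on. First, averages of the basis vectors $\nu$ have norm one. Second, an optimal $z$ satisfies $z^T\nabla F(x)\le\max_\nu\nu^T\nabla F(x)$. Both hold for the simplex with its standard basis. The argument below condenses Lemma 3 and Appendix B of \cite{Z}.

JSPG keeps a threshold $\lambda$, initially at least $OPT$. Its step rule makes a step of length $\delta$ gain at least $(1-\epsilon)^2\mu\lambda\delta$. It stops when the lengths add up to $1-\alpha$ or when $\lambda<e^{-\mu}OPT$. Until then, it replaces $\lambda$ by $(1-\epsilon)\lambda$ only if $\max_\nu\nu^T\nabla F(x)<(1-\epsilon)\mu\lambda$. At such a moment, Lemma \ref{lem:key} with $s=\alpha$ and $\gamma(\alpha)\ge\mu$ gives $OPT-F(x)\le(1-\epsilon)\lambda$. Thus $OPT-F(x)\le\lambda$ is maintained, and each step multiplies this gap by at most $1-(1-\epsilon)^2\mu\delta$. Under either stopping rule,
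\[
F(x)\ge\big(1-e^{-(1-\epsilon)^2(1-\alpha)\mu}\big)OPT\ge(1-\epsilon)^2(1-\alpha)(1-e^{-\mu})\,OPT.
\]

\subsection{Approximation Ratio of Any Algorithm}

We use the hidden-set method of Nemhauser and Wolsey \cite{NW} and Vondr\'ak \cite{V}. The criterion that $\nabla F(x)/\|x\|^p$ be nonincreasing appears in \cite{PA}, and smoothing by nonnegative shifts is used for a similar purpose in \cite{PA2}. The function $\phi$ below is chosen to make Lemma \ref{lem:key} tight.

\begin{lemma}\label{lem:hard}
Fix $\sigma\ge0$. For each $\delta\in(0,\frac12)$ there are a number $B>0$ and a monotone $OSS$ function $\Phi\in C^\infty(\mathbb{R}^2_{\ge0})$ such that
\begin{itemize}
\item[(i)] $\Phi(a,b)=\Phi(0,a+b)$ whenever $a\le\delta$ or $a+b\ge B$;
\item[(ii)] $\Phi(0,0)\to0$, $\Phi(0,1)\to1-e^{-\Gamma}$ and $\Phi(1,0)\to1$ as $\delta\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a vector field \emph{decreasing} if each component is nonnegative and nonincreasing in each variable. We write $s=a+b$, and subscripts denote partial derivatives.

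\smallskip\noindent{\bf Step 1: the tight function.} For $0\le a\le1$ and $b>0$, let
\[
f(b)=1-e^{-\int_0^b\gamma(t)dt},\qquad K(b)=\frac{1-f(b)}{(1+b)^q-b^q},\qquad \phi(a,b)=1-K(b)\big((1+b)^q-s^q\big).
\]
Then $\phi(0,b)=f(b)$, $\phi(1,b)=1$ and $0<K\le1$. Put $m=m(a,b)=s-b^q/s^p$ and $M=m(1,b)$. Differentiating with the help of (\ref{gamma}) gives $f'(b)=qb^pK(b)$, $K'=-qK/M$ and
\[
\nabla\phi=s^p\,G,\qquad G=qK(b)\,\Big(1,\ 1-\frac mM\Big).
\]
We claim that $G$ is decreasing. With $\rho=b/s\in(0,1]$,
\[
m_a=1+p\rho^q\ge1,\qquad m_b=1-q\rho^p+p\rho^q\ge0,\qquad m_{ab}=\frac{pq\,\rho^p(1-\rho)}{s}\le\frac qs.
\]
The second bound is the weighted AM--GM inequality, and the third follows from $p\rho^p(1-\rho)\le\rho^p\ln\rho^{-p}\le1$. The first bound and $m(0,b)=0$ show that $0\le m\le M$ and $M-m\ge1-a$. So $G$ is nonnegative and nonincreasing in $a$, and $K'<0$. Integrating the third bound from $a$ to $1$ gives $M_b-m_b\le q(1-a)/s$. As $m\le s$, we obtain
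\[
mM_b-Mm_b\le m(M_b-m_b)\le q(1-a)\le q(M-m).
\]
Therefore
\[
\frac{\partial}{\partial b}\Big[K\Big(1-\frac mM\Big)\Big]=\frac{K}{M^2}\big(mM_b-Mm_b-q(M-m)\big)\le0,
\]
which proves the claim.

\smallskip\noindent{\bf Step 2: hiding $a$.} On $\mathbb{R}^2_{\ge0}$ define, with $f(0)=0$,
\[
\psi_0(a,b)=\begin{cases}f(s),&a\le2\delta,\\ \phi(a-2\delta,\,b+2\delta),&2\delta\le a\le1+2\delta,\\ 1,&a\ge1+2\delta,\end{cases}
\qquad\quad \psi=\min\{\psi_0,\,1-\delta\}.
\]
The pieces agree on their boundaries, so both functions are locally Lipschitz. On the three pieces, $\nabla\psi_0/s^p$ equals $qK(s)(1,1)$, $G(a-2\delta,b+2\delta)$ and $0$. The first two agree at $a=2\delta$, so together they form a decreasing field. Taking the minimum multiplies this field by the indicator of the downward-closed set $\{\psi_0<1-\delta\}$. Hence $\nabla\psi=s^pH$ almost everywhere, with $H$ decreasing.

Since $\phi_a\ge\phi_b$, the function $\psi_0$ is nondecreasing in $a$ for fixed $s$, so $\psi_0\ge f(s)$. As $f$ increases from $0$ to $1$, we can choose $B$ with $f(B)=1-\delta$. Then
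\begin{equation}\label{hide}
\psi(a,b)=\min\{f(s),1-\delta\}\qquad\text{if }a\le2\delta\text{ or }s\ge B.
\end{equation}

\smallskip\noindent{\bf Step 3: smoothing.} Let $\xi$ be a random vector with a smooth density compactly supported in $(0,\delta)^2$. Then $\Phi(y)=\E\,\psi(y+\xi)$ is smooth, and for $y\neq0$ the field
\[
\frac{\nabla\Phi(y)}{\|y\|^p}=\E\Big[\Big(1+\frac{\|\xi\|}{\|y\|}\Big)^pH(y+\xi)\Big]
\]
is decreasing. So $\Phi$ is monotone, and differentiating $u^T\nabla\Phi(y+tu)/\|y+tu\|^p$ at $t=0$ gives (\ref{oss}). Equation (\ref{hide}) gives (i) and the first two limits in (ii). The last limit follows from
\[
1\ge\Phi(1,0)\ge\psi(1,0)\ge\min\{2-(1+2\delta)^q,\ 1-\delta\}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:hard}
For all $\sigma\ge0$ and $\epsilon>0$ there are constants $\eta,c>0$ such that the following holds for infinitely many $n$, with a polytope of the form $P=\{x\in[0,1]^n:\|x\|\le r\}$. For every randomized algorithm that makes at most $e^{cn}$ queries and outputs $x\in P$, some monotone normalized $\eta$-local $OSS$ function $F$ has
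\[
\E F(x)\le(1-e^{-\Gamma}+\epsilon)\,OPT.
\]
\end{theorem}

\begin{proof}
Take $\Phi$ and $B$ from Lemma \ref{lem:hard}, and let $\ell=\lceil2B/\delta\rceil$ and $n=\ell r$ for a large integer $r$. For $S\subseteq\{1,\dots,n\}$, set
\[
F_S(x)=\Phi(a,b)-\Phi(0,0)+\delta(a+b),\qquad a=\frac1r\sum_{i\in S}x_i,\quad b=\frac1r\sum_{i\notin S}x_i.
\]
The linear map $x\mapsto(a,b)$ preserves nonnegativity and divides the norm of a nonnegative vector by $r$. Adding a monotone linear function preserves (\ref{oss}). So $F_S$ is monotone, normalized and $OSS$.

Let $C$ bound the absolute second partial derivatives of $\Phi$ on $\{a+b\le1\}$. For $u,x,x+tu\in P$, we have $u^T\nabla F_S(x)\ge\delta\|u\|/r$, and moving from $x$ to $x+tu$ changes this derivative by at most $Ct(\|u\|/r)^2\le Ct\|u\|/r$. Thus $F_S$ is $\eta$-local with $\eta=C/\delta$, which does not depend on $n$.

On $P$ we have $F_\emptyset\le\Phi(0,1)-\Phi(0,0)+\delta$. All the functions $F_S$ with $|S|=r$ have the same optimum $OPT$, and the indicator vector of $S$ shows that $OPT\ge\Phi(1,0)-\Phi(0,0)+\delta$. By (ii) we can fix $\delta$, depending only on $\sigma$ and $\epsilon$, so that
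\begin{equation}\label{blind}
F_\emptyset(x)\le(1-e^{-\Gamma}+\epsilon/2)\,OPT\qquad\text{for all }x\in P.
\end{equation}

Split the coordinates into $r$ blocks of size $\ell$, and form $S$ by choosing one coordinate from each block, uniformly and independently. Fix $x\in[0,1]^n$. By (i), $F_S$ and $F_\emptyset$ have the same value and gradient at $x$ unless $\|x\|<Br$ and $a>\delta$. If $\|x\|<Br$, then $a$ is an average of $r$ independent $[0,1]$-valued variables, and $\E a=\|x\|/(\ell r)\le\delta/2$. For such an average, Hoeffding's inequality \cite{H} states that $\Pr[a\ge\E a+t]\le e^{-2rt^2}$ for $t>0$. So the answers at $x$ differ with probability at most $e^{-r\delta^2/2}$.

Let $c=\delta^2/(4\ell)$. Fix the random bits of the algorithm and run it on $F_\emptyset$. Its query points and output do not depend on $S$. The answers for $F_S$ and $F_\emptyset$ agree at all these points, except with probability at most $(e^{r\delta^2/4}+1)e^{-r\delta^2/2}$, which is below $\epsilon/2$ for large $r$. When they agree, the run on $F_S$ is identical and the value of its output obeys (\ref{blind}). Otherwise that value is at most $OPT$. Averaging over the random bits and over $S$ shows that some $F_S$ satisfies the theorem.
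\end{proof}

Consequently, if $\mu>\Gamma$, then (\ref{claim}) fails at small $\epsilon$ for every algorithm with subexponentially many queries. For example, $\sigma=\frac12$ gives $\Gamma=1-\frac12\ln3$, so the best possible ratio is $1-\sqrt3/e\approx0.363$. With $\alpha=1$, (\ref{claim}) promises $1-e^{-1/2}\approx0.393$.

\section{Conclusion}\label{sec:con}

The guarantee (\ref{claim}) of Zhang et al.\ is attainable with polynomially many queries exactly when $\mu\le\Gamma$. In all those cases it follows from one gradient inequality and one recurrence, with a number of rounds independent of $n$. Since $\Gamma=\Theta(4^{-\sigma})$ (see the Appendix), Theorems \ref{thm:main} and \ref{thm:hard} also determine how the best ratio depends on $\sigma$, a question raised in \cite{GSS}. We have not treated the stochastic setting of \cite{Z}, and we do not claim that the linear dependence of the number of rounds on $\eta$ is optimal.

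\appendix
\section{The Exact Range of $\alpha$}

\begin{lemma}
The inequality $\mu\le\Gamma$ holds for all $\sigma\ge0$ if and only if $\alpha\le\sqrt e/(4-\sqrt e)$.
\end{lemma}

\begin{proof}
Let $L=2\ln2-\frac12$. We have $\mu=e^{-p\ln(1+1/\alpha)}$, and the condition on $\alpha$ reads $\ln(1+1/\alpha)\ge L$. So it suffices to show that $\Gamma\ge e^{-pL}$ for all $p\ge0$, and that $\Gamma=1-pL+o(p)$ as $p\to0$.

The substitution $t=(\frac{2s}{1+s})^q$ in (\ref{gamma}) gives
\begin{equation}\label{rep}
\Gamma=\int_0^1\frac{2\,dt}{(2^q-t)(2-t^{1/q})}=\E\Big[\frac1{UV}\Big],\qquad U=\frac{2^q-t}{2-t},\quad V=\frac{2-t^{1/q}}{2-t},
\end{equation}
where $t$ has the probability density $2/(2-t)^2$ on $[0,1]$. Direct integration, by parts in the second case, yields
\[
\E\Big[\frac1{2-t}\Big]=\frac34,\qquad \beta:=\E\Big[\frac{-t\ln t}{2-t}\Big]=\int_0^1\frac{t\,dt}{2(2-t)^2}=\frac{1-\ln2}{2}.
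\]
At $p=0$ we have $U=V=1$, and differentiating (\ref{rep}) gives $d\Gamma/dp=-(\frac32\ln2-\beta)=-L$. This proves the expansion.

For the inequality, note that $\E U=(3\cdot2^p-1)/2$. Also $t^{1/q}\ge t(1-\frac pq\ln t)$, so $\E V\le1-\beta p/q\le e^{-\beta p/q}$. Jensen's inequality for the convex function $1/(UV)$ now gives
\[
-\ln\Gamma\le h(p):=\ln\frac{3\cdot2^p-1}{2}-\frac{\beta p}{p+1}.
\]
Since $3\ln2>2$, we have $3\cdot2^p-1\ge2q$, and the function $y\mapsto\frac{\ln2}2y-\beta y^2$ increases on $[0,1]$. Hence
\[
h'(p)=\ln2+\frac{\ln2}{3\cdot2^p-1}-\frac\beta{q^2}\le\ln2+\frac{\ln2}{2q}-\frac{\beta}{q^2}\le\frac32\ln2-\beta=L.
\]
As $h(0)=0$, it follows that $-\ln\Gamma\le pL$.
\end{proof}

Inserting $2^p(2-t)\le2^q-t\le2^q$ and $1\le2-t^{1/q}\le2-t$ into (\ref{rep}) also gives
\[
(\ln2)\,4^{-\sigma}\le\Gamma\le(2\ln2)\,4^{-\sigma}.
\]

\end{document}
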